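# Stochastic and Adversarial Bandits with Switching Costs: The Spectrum of the Drift Determines the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiarmed bandits in which each change of arm costs $\lambda\ge1$ and the losses of all arms share a drifting baseline. Existing regret bounds treat this baseline as either constant or worst-case. We determine how the regret depends on it. Suppose that the baseline is a stationary Gaussian process whose spectral density $S$ satisfies a monotonicity condition, which covers white, autoregressive and long-memory noise. Among algorithms that are also robust to an adversary, the optimal asymptotic regret is, up to universal constants,
$$
\sum_{i\ne i^*}\left(\frac{\lambda}{\Delta_i}+\frac{\lambda}{\Delta_i^2\,J(\lambda/\Delta_i)}\right)\ln T,
\qquad
J(L)=\sum_{h=1,2,4,\ldots\le L}\frac{h}{S(\pi/h)} .
$$
Here $T$ is the horizon, $i^*$ is the best arm and $\Delta_i$ are the gaps. The lower bound holds when $S$ is known, and a single algorithm attains it without knowing $S$. The algorithm also has a guarantee for every individual loss sequence. This yields a continuum of adversarial minimax rates: for $K$ arms, unit switching cost and fluctuation exponent $H\in(1/2,1)$, the rate is $\tilde\Theta\big(K^{1/(2H+1)}T^{2H/(2H+1)}\big)$.

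## 1 Introduction

A learner who compares two arms observes them at different times. If all losses drift together, the comparison is reliable only when the learner alternates between the arms faster than the drift. Without switching costs, this alternation is free. With a cost $\lambda$ per switch, the temporal structure of the drift affects the regret.

In the oblivious adversarial regime, playing in blocks gives regret of order $T^{2/3}$ (Arora et al., 2012). Dekel et al. (2014) showed that this exponent is optimal by adding a common multiscale random walk to all arms. Gan (2026) recently determined the minimax regret for unit switching cost to be $\Theta\big(K^{1/3}T^{2/3}/\ln^{2/3}(2+T/K)\big)$ for $K\le T$.

In the stochastic regime there is no drift. Batched elimination then achieves logarithmic regret with logarithmically many switches (Gao et al., 2019; Esfandiari et al., 2021), but it has no adversarial guarantee.

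Rouyer et al. (2021) asked for one algorithm that is safe against an adversary and exploits easier losses. They considered the stochastically constrained regime of Wei and Luo (2018), where the gaps are fixed and the common baseline is arbitrary. Without switching costs, Tsallis-INF has the same regret bound for every such baseline (Zimmert and Seldin, 2021). With switching costs, the Tsallis-Switch algorithm of Rouyer et al. has regret of order $T^{1/3}/\Delta$. Amir et al. (2022) improved this to $O\big(\lambda\Delta_{\min}^{-1}\sum_{i\ne i^*}\Delta_i^{-1}\ln T\big)$ and showed that a worst-case baseline forces a $1/\Delta^2$ dependence, up to logarithms. They left open the i.i.d. case and the sharper bound $\sum_{i\ne i^*}\lambda\Delta_i^{-2}\ln T$.

These results show that the baseline matters. They do not say which property of the baseline sets the price of switching, or whether an algorithm can adapt to that property. Work on switchback experiments has found that persistent noise favors frequent switching (Xiong et al., 2024; Wen et al., 2024) and has used frequency-domain methods for design (Hu, 2026). That work concerns estimation error. We answer both questions for regret.

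### Main contributions

Our main result characterizes the optimal logarithmic regret for each regular Gaussian baseline (Theorem 1). The constants are independent of the spectrum, the gaps, $K$ and $\lambda$. For example, if correlations decay as $k^{-\beta}$ with $\beta\in(0,1)$, an arm with gap $\Delta$ costs order $(\lambda/\Delta+\lambda^{1-\beta}/\Delta^{2-\beta})\ln T$. Thus every power between $1/\Delta$ and $1/\Delta^2$ is the optimal rate for some baseline.

The upper bound is attained by a new algorithm, Haar-Switch. Its analysis needs neither stationarity nor Gaussian losses, and bounds the regret by a multiscale variance of the actual sequence (Theorem 2). The two extreme cases answer the questions of Amir et al. stated above, for oblivious baselines and beyond a polynomial horizon (Corollary 3). For adversarial sequences, the algorithm attains every minimax exponent between $1/2$ and $2/3$ without knowing which one applies (Theorem 4). In the worst case it keeps the guarantee of any given adversarial algorithm within a constant factor, including that of Gan.

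We use several existing ideas.

- The cyclically shifted comparison at dyadic scales, and the Fourier bound for a single scale, appear in Gan (2026), who weights the scales equally. We learn the weights and the block length.
- Retesting eliminated arms goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Our tests use betting supermartingales (see Waudby-Smith and Ramdas, 2024), with a sampling rule resembling that of Honda and Takemura (2011).
- We use optimistic log-barrier updates (Wei and Luo, 2018) with learned predictions (Ito, 2021), and the switching budget argument of Amir et al. (2022).

## 2 Problem Setting and Notations

There are $K\ge2$ arms, a switching cost $\lambda\ge1$ and a horizon $T\ge\max\{3,\lambda K\}$, all known. In round $t$ the learner plays $A_t\in[K]$ and observes only $\ell_{t,A_t}$. The losses are generated independently of the learner's randomness. They satisfy
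$$
|\ell_{t,i}-\ell_{t,j}|\le1,\qquad |\ell_{t,i}|\le M
$$
for a known $M\in[1,\ln T]$. The usual model with losses in $[0,1]$ has $M=1$. We allow larger $M$ to accommodate Gaussian baselines.

We write $\ell_{t,i}=\mu_{t,i}+\xi_{t,i}$, where the means $\mu_{t,i}$ are deterministic. Given the earlier losses, $\xi_{t,i}$ has mean zero and variance at most $\sigma^2\le M^2$. With $A_0=0$, the pseudo-regret with switching costs is
$$
R(T,\lambda)=\mathbb E\sum_{t=1}^T\mu_{t,A_t}-\min_j\sum_{t=1}^T\mu_{t,j}+\lambda\sum_{t=1}^T\mathbb P(A_t\ne A_{t-1}).
$$

In the *adversarial regime*, $\sigma=0$ and the means are arbitrary. In the *stochastically constrained regime*, $\mu_{t,i}=b_t+\Delta_i$ with $\min_i\Delta_i=0$. We call $(b_t)$ the *baseline*, and handle a random baseline by conditioning on it. If the best arm $i^*$ is unique, we set $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

A *visit* to an arm is a maximal interval in which it is played. A *dyadic* number is an integer power of two. The letter $C$ denotes a universal constant that may change between occurrences.

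## 3 Working with Duels

Consider a block of $n=2^d\ge2$ rounds, indexed by $\mathbb Z_n$. A *duel* $(a,i)$ draws a uniform shift $s\in\mathbb Z_n$, plays arm $i$ at positions $s,\ldots,s+n/2-1$, and plays arm $a$ elsewhere. It makes at most three switches, counting its first round.

For $h=1,2,4,\ldots,n/2$, the Haar filter $\phi_h$ on $\mathbb Z_n$ equals $1/h$ on $\{0,\ldots,h-1\}$, equals $-1/h$ on $\{-h,\ldots,-1\}$, and vanishes elsewhere. A *filter* is a convex combination $\phi=\sum_hw_h\phi_h$. Its positive and negative parts each have mass one. Let $\Phi_n$ be the set of filters whose weights are multiples of $1/d$. Then $|\Phi_n|=\binom{2d-1}{d}\le n^2$.

For $y\in\mathbb R^{\mathbb Z_n}$ define
$$
(\phi\star y)(s)=\sum_r\phi(r)y_{s+r},\qquad
\mathcal E_\phi(y)=\frac1n\sum_{s}(\phi\star y)(s)^2 .
$$
If a duel uses shift $s$ and observes the losses $y$, its statistics are
$$
X(\phi)=(\phi\star y)(s),\qquad Y(\phi)=X(\phi)^2+2\mathcal E_\phi(y).
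$$
They satisfy $|X(\phi)|\le2M$ and $Y(\phi)\le12M^2$.

We next measure how noisy a duel is. For a duel $(a,i)$ on rounds $t+1,\ldots,t+n$ with shift $s$, let $X^s_{a,i}(\phi)$ be the value of $X(\phi)$ when the losses are replaced by their means. For $c\in[0,1]^K$, put
$$
v_{\phi,c}(t)=\max_{a\ne i}\frac1n\sum_s\big(X^s_{a,i}(\phi)-c_i+c_a\big)^2+\sigma^2\|\phi\|_2^2 .
$$
The *variance profile* $V(n)$ is the least $V\ge0$ for which some $\phi\in\Phi_n$ and $c\in[0,1]^K$ satisfy
$$
\sum_{j=0}^{m-1}v_{\phi,c}(t+jn)\le mV+200\ln T
\quad\text{whenever }t\ge0,\ m\ge1,\ t+mn\le T. \tag{1}
$$
We define $V_{\max}(n)$ in the same way, without the term $200\ln T$.

In the stochastically constrained regime, $X^s_{a,i}(\phi)=\Delta_i-\Delta_a+(\phi\star b)(s)$, and the last term averages to zero over $s$. Hence $c=\Delta$ is optimal, and
$$
v_{\phi,\Delta}(t)=\mathcal E_\phi(b_{t+1},\ldots,b_{t+n})+\sigma^2\|\phi\|_2^2. \tag{2}
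$$

## 4 The Algorithm

Haar-Switch takes an adversarial algorithm Base and a number $G\in[\sqrt T,2T]$. We require that Base has regret with switching costs at most $G$ on every loss sequence of length at most $T$. The upper limit on $G$ is no restriction, since playing one fixed arm has regret at most $2T$. After rescaling the losses, two choices are:

- Tsallis-Switch, with $G=O\big(M(\lambda K)^{1/3}T^{2/3}\big)$ (Rouyer et al., 2021, Theorem 1).
- For $\lambda=M=1$, the algorithm of Gan (2026, Theorem 1), with $G=O\big(K^{1/3}T^{2/3}/\ln^{2/3}(2+T/K)\big)$.

**Algorithm 1: Haar-Switch**

1. *Phase I.* Execute Eliminate and then Watch.
2. *Phase II.* If Phase I is abandoned, go through the budgets $B=\lambda,2\lambda,4\lambda,\ldots$ with $B\ln T\le G$. For each budget, execute Run$(B,n)$ in turn for every dyadic $n$ with $2\le n\le B/(6MK\ln T)$.
3. If all these runs are abandoned, use Base for the remaining rounds.

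Watch and Run continue to round $T$ unless they are abandoned. If too few rounds remain for their next step, they finish the game on a single arm, which in Watch is the leader.

Set $N=\lfloor T^{1/12}\rfloor$ and $\Lambda=4\ln T$. Let $\Theta$ be the set of dyadic numbers in $[1/N,1/8]$. If $N<8$, Phase I is abandoned immediately. Let $n_k$ be the least dyadic number that is at least $2^{k+1}\lambda$.

**Eliminate.** Start with active set $\mathcal A=[K]$ and leader $a=1$. Abandon Phase I if the next duel would end after round $N$. For stages $k=0,1,\ldots$, while $|\mathcal A|>1$, set $\varepsilon=2^{-k}$ and do the following.

1. *Test* each $i\in\mathcal A\setminus\{a\}$ by playing consecutive duels $(a,i)$ of length $n_k$. After $m$ duels, compute
$$
L_i=\frac1m\max_{\phi\in\Phi_{n_k},\,\theta\in\Theta}\Big\{\sum_{j\le m}\big(X_j(\phi)-\theta Y_j(\phi)\big)-\frac\Lambda\theta\Big\},
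$$
$$
U_i=\frac1m\min_{\phi\in\Phi_{n_k},\,\theta\in\Theta}\Big\{\sum_{j\le m}\big(X_j(\phi)+\theta Y_j(\phi)\big)+\frac\Lambda\theta\Big\}.
$$
End the test when $U_i-L_i\le\varepsilon$. Set $L_a=U_a=0$.
2. Replace $a$ by a minimizer of $U_i$ over $\mathcal A$.
3. Remove from $\mathcal A$ each $i\ne a$ with $L_i\ge U_a+\varepsilon$, and record $k(i)=k$.

**Watch.** Divide the remaining time into *frames* of length $\bar n=\max_{i\ne a}n_{k(i)}$. For $i\ne a$, $\phi\in\Phi_{n_{k(i)}}$ and $\theta\in\Theta$, initialize $W_i(\phi,\theta)=1$. Write $Q_i=\sum_{\phi,\theta}W_i(\phi,\theta)$. In each frame, do the following.

1. Select at most one arm, choosing $i\ne a$ with probability $p_i=1/(N^2Q_i)$.
2. If $i$ is selected, split the frame into blocks of length $n_{k(i)}$ and play a duel $(a,i)$ on a uniformly chosen block. Multiply each $W_i(\phi,\theta)$ by $\exp\big(\theta X(\phi)-\theta^2Y(\phi)\big)$. Play $a$ in all rounds outside a duel.
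3. Abandon Phase I if some $Q_i<1/3$, or if Watch has played $N$ duels.

If Watch is reached, then $K\le N$ and $2\lambda\le\bar n\le N$. In particular, $\sum_ip_i\le3/N<1$.

**Run$(B,n)$.** Set $d=\log_2n$, $\eta=Kn\ln T/B$ and $\rho=4M^2d+2$. On the probability simplex, let
$$
D(p,q)=\sum_j\Big(\frac{p_j}{q_j}-1-\ln\frac{p_j}{q_j}\Big).
$$
Let $\mathcal D$ be the set of pairs $(w,c)$, where $w$ is a probability vector on the $d$ scales and $c\in[0,1]^K$. Start with uniform $q_1$ and any $(w_1,c_1)\in\mathcal D$. In consecutive blocks $f=1,2,\ldots$ of length $n$, do the following.

1. Compute $p_f=\arg\min_p\{\eta\langle p,c_f\rangle+D(p,q_f)\}$ and draw $a,i$ independently from $p_f$.
2. If $a=i$, play that arm throughout and set $z_f=0$. Otherwise play a duel $(a,i)$ and set $z_f=\big((X(\phi_h))_h,\ \mathbf e_a-\mathbf e_i\big)$.
3. Set $r_f=\langle(w_f,c_f),z_f\rangle$ and $\hat c_f=c_f+(r_f/p_{f,i})\mathbf e_i$.
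4. Set $q_{f+1}=\arg\min_p\{\eta\langle p,\hat c_f\rangle+D(p,q_f)\}$. Let $(w_{f+1},c_{f+1})$ be the Euclidean projection of $(w_f,c_f)-r_fz_f/\rho$ onto $\mathcal D$.
5. Abandon the run if its switching cost exceeds $B$, or if $\eta n\sum_{g\le f}r_g^2>B$.

## 5 Main Results

Let $(b_t)$ be a centered stationary Gaussian process with covariance
$$
\gamma(k)=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\cos(k\omega)\,d\omega,\qquad\gamma(0)\le1.
$$
We call the process *regular* if $\gamma$ is non-increasing on $k\ge0$ and, on $(0,\pi]$, $S$ is positive and non-increasing while $\omega^2S(\omega)$ is non-decreasing.

The covariance $\varrho^{|k|}$ with $\varrho\in[0,1)$ is regular, since its density is $(1-\varrho^2)/\big((1-\varrho)^2+4\varrho\sin^2(\omega/2)\big)$. Every mixture of these covariances is therefore regular. For $L\ge1$ define
$$
J(L)=\sum_{h=1,2,4,\ldots\le L}\frac{h}{S(\pi/h)},\qquad
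\Psi_S(\Delta)=\frac\lambda\Delta+\frac{\lambda}{\Delta^2J(\lambda/\Delta)} .
$$

Consider losses $\ell_{t,i}=b_t+x_{t,i}$ with deterministic $x_{t,i}\in[-1/2,1/2]$. Fix $K$ and $\lambda$. An algorithm is *consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ whenever $x$ is constant in time and has a unique best arm. It is *robust* if its regret is $O(T^{3/4})$ uniformly over all arrays $x$.

**Theorem 1.** *Let the baseline be regular, and let $x_{t,i}=\Delta_i$, where $\Delta_{i^*}=0$ and $\Delta_i\in(0,1/2]$ for $i\ne i^*$. Every consistent and robust algorithm, even one that knows $S$, satisfies*
$$
\liminf_{T\to\infty}\frac{R(T,\lambda)}{\ln T}\ge\frac1{84}\sum_{i\ne i^*}\Psi_S(\Delta_i).
$$
*Furthermore, run Haar-Switch with Tsallis-Switch as Base, with $M=\ln T$, and with observations clipped to $[-M,M]$. This algorithm is consistent and robust for every regular baseline. For all $T\ge T_0:=(C\lambda K/\Delta_{\min}^3)^{13}$ it satisfies*
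$$
R(T,\lambda)\le C\ln T\sum_{i\ne i^*}\Psi_S(\Delta_i).
$$

The proof is in Section 6. To interpret the formula, note that a visit of length $L$ to an arm with gap $\Delta$ costs $\lambda+\Delta L$. The natural visit length is thus $\lambda/\Delta$. Such a visit provides order $\Delta^2J(\lambda/\Delta)$ units of information, and $\ln T$ units are needed. Only frequencies of order $\Delta/\lambda$ and higher contribute. The remaining term $\lambda/\Delta$ pays for checking that a rejected arm has not improved.

We give three examples.

*White noise.* Here $S=1$ and $J(L)\asymp L$, so $\Psi_S(\Delta)\asymp\lambda/\Delta$.

*Long memory.* For $\beta\in(0,1)$, the covariance $(1+|k|)^{-\beta}$ is the mixture of $e^{-z|k|}$ over $z\sim\mathrm{Gamma}(\beta,1)$. With constants depending on $\beta$,
$$
S(\omega)\asymp1+\int_0^1\frac{z^\beta\,dz}{z^2+\omega^2}\asymp\omega^{\beta-1},\qquad
J(L)\asymp L^\beta,\qquad
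\Psi_S(\Delta)\asymp\frac\lambda\Delta+\frac{\lambda^{1-\beta}}{\Delta^{2-\beta}} . \tag{3}
$$

*One correlation time.* Let $\gamma(k)=\frac12\mathbf 1\{k=0\}+\frac12e^{-|k|/\nu}$ with $\nu\ge1$. Then $J(L)\asymp\min\{L,\sqrt\nu\}+L/\nu$. For $\lambda=1$ there are three regimes:
$$
\Psi_S(\Delta)\asymp
\begin{cases}
1/\Delta,&\Delta\ge\nu^{-1/2},\\
1/(\sqrt\nu\,\Delta^2),&\nu^{-3/2}\le\Delta\le\nu^{-1/2},\\
\nu/\Delta,&\Delta\le\nu^{-3/2}.
\end{cases}
$$

The upper bound in Theorem 1 comes from a result for the general model of Section 2. Define
$$
\Psi(\Delta)=\lambda\sum_{k\ge0:\ 2^k\le6/\Delta}\big(2^k+4^kV(n_k)\big).
$$

**Theorem 2.** *In every environment, Haar-Switch satisfies $R(T,\lambda)\le CG$. For every dyadic $n\in[2,T]$ it also satisfies*
$$
R(T,\lambda)\le C\ln T\left(\frac{\lambda T}{n}+\sqrt{KnTV(n)\ln T}+MKn\ln T\right). \tag{4}
$$
*Furthermore, in the stochastically constrained regime with a unique best arm, for every dyadic $n\ge512\lambda/\Delta_{\min}$,*
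$$
R(T,\lambda)\le C\ln T\sum_{i\ne i^*}\Psi(\Delta_i)
+\mathbf 1\{T<T_0\}\,CKn\left(M+\frac{V_{\max}(n)}{\Delta_{\min}}\right)\ln^2T. \tag{5}
$$

The algorithm is not given $V$. Bound (4) requires neither fixed gaps nor a unique best arm. The constant and the arbitrary baseline are the two extreme cases of (5).

**Corollary 3.** *Suppose that the losses lie in $[0,1]$, $M=1$, and the best arm is unique. Let $p=1$ in the i.i.d. regime and $p=2$ in the stochastically constrained regime. Haar-Switch satisfies*
$$
R(T,\lambda)\le C\sum_{i\ne i^*}\frac{\lambda\ln T}{\Delta_i^p}\quad\text{for }T\ge T_0,
\qquad
R(T,\lambda)\le\frac{C\lambda K\ln^2T}{\Delta_{\min}^p}\quad\text{for all }T.
$$

### 5.1 Intermediate Adversarial Rates

Let $\mathcal C_H$ consist of the deterministic loss sequences in $[0,1]^K$ for which some $c\in[0,1]^K$ satisfies
$$
\Big|\sum_{t\in I}(\ell_{t,i}-c_i)\Big|\le|I|^H\quad\text{for every arm }i\text{ and interval }I.
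$$
Every sequence belongs to $\mathcal C_1$. Typical i.i.d. sequences satisfy the condition with $H=1/2$, up to a logarithmic factor. The arms need not fluctuate together.

**Theorem 4.** *Let $\lambda=M=1$ and $H\in(1/2,1)$. On every sequence in $\mathcal C_H$, Haar-Switch satisfies*
$$
R(T,1)\le CK^{\frac1{2H+1}}T^{\frac{2H}{2H+1}}\ln^2T .
$$
*Furthermore, there is $c_H>0$ such that every algorithm has regret at least $c_H(K/\ln T)^{\frac1{2H+1}}T^{\frac{2H}{2H+1}}$ on some sequence in $\mathcal C_H$.*

Corollary 3 and Theorem 4 are proved in Appendix C.

## 6 Proofs

Fix an arm $j$ minimizing $\sum_t\mu_{t,j}$. The *cost* of a part of the game is the sum over its rounds of
$$
\mu_{t,A_t}-\mu_{t,j}+\lambda\mathbf 1\{A_t\ne A_{t-1}\}.
$$
It is always at most $2T^2$. The *past* includes all earlier losses and all earlier random choices of the learner.

We begin with the properties of a duel. The exponential inequality below allows a constant $\theta$ regardless of $M$. This is the purpose of the second term in $Y$, and it avoids an extra logarithm in Theorem 1.

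**Lemma 5.** *Consider a duel $(a,i)$ on rounds $t+1,\ldots,t+n$. Let $\delta$ be the average of $\mu_{\cdot,i}-\mu_{\cdot,a}$ on these rounds. Given the past, for every filter $\phi$, every $c\in[0,1]^K$ and every $|\theta|\le1/8$,*
$$
\mathbb EX(\phi)=\delta,\qquad
\mathbb E\big(X(\phi)-c_i+c_a\big)^2\le v_{\phi,c}(t),\qquad
\mathbb Ee^{\theta X(\phi)-\theta^2Y(\phi)}\le1+\theta\delta .
$$
*In the stochastically constrained regime, also $\mathbb EY(\phi)\le6\big(v_{\phi,\Delta}(t)+\delta^2\big)$.*

*Proof.* First fix the losses in the block, and let $g$ be the average of $\ell_{\cdot,i}-\ell_{\cdot,a}$. Write $y^s$ and $X^s$ for the observations and the statistic under shift $s$. The positive part of $\phi$ sees only arm $i$, and the negative part sees only arm $a$. Averaging over $s$ therefore gives $\mathbb E_sX^s=g$.

Let $P=\mathbb E_s(|\theta X^s|-1/2)_+$. For any $s,s'$ we have $\|y^s-y^{s'}\|_\infty\le1$, so $|X^{s'}-(\phi\star y^s)(s')|\le2$. Using $z-1/4\le z^2$,
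$$
\big(|\theta X^{s'}|-\tfrac12\big)_+\le\big(|\theta(\phi\star y^s)(s')|-\tfrac14\big)_+\le\theta^2(\phi\star y^s)(s')^2 .
$$
Averaging over $s'$ shows that $P\le\theta^2\mathcal E_\phi(y^s)$ for every $s$.

For all real $z$ we have $e^{z-z^2}\le1+z+(|z|-1/2)_+$. For $z\ge-1/2$ this follows from $\ln(1+z)\ge z-z^2$. For $z<-1/2$ the right side is $1/2$ and the left side is at most $e^{-3/4}$. Hence
$$
\mathbb E_se^{\theta X-\theta^2Y}\le e^{-2P}(1+\theta g+P)\le1+\theta g,
$$
where the last step uses $e^{2P}\ge1+2P$ and $1+\theta g\ge1/2$. Averaging over the losses proves the first and third claims.

Now fix the shift instead. The noise in $(\phi\star y)(s')$ is a weighted sum of martingale differences, with mean zero and variance at most $\sigma^2\|\phi\|_2^2$. Taking $s'=s$ proves the second claim.

In the constrained regime, the mean of $(\phi\star y)(s')$ differs from $(\phi\star b)(s')$ by at most $|\delta|$. Its second moment is thus at most $2(\phi\star b)(s')^2+2\delta^2+\sigma^2\|\phi\|_2^2$. By (2), both $\mathbb EX(\phi)^2$ and $\mathbb E\mathcal E_\phi(y)$ are at most $2(v_{\phi,\Delta}(t)+\delta^2)$. ∎

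The next two lemmas describe the two phases. They are proved in Appendix A.

**Lemma 6.** *The expected cost of Phase I is at most $C\sqrt T$. In the stochastically constrained regime with a unique best arm, it is also at most $C\ln T\sum_{i\ne i^*}\Psi(\Delta_i)$. If in addition $T\ge T_0$, Phase I is abandoned with probability at most $3T^{-3}$.*

**Lemma 7.** *Given the past at its start, Run$(B,n)$ has expected cost at most $8B$. For a sufficiently large $C$, it is abandoned with probability at most $1/4$ in each of the following cases:*

1. *$B\ge C\big(\lambda T/n+\sqrt{KnTV(n)\ln T}+MKn\ln T\big)$.*
2. *The regime is stochastically constrained with a unique best arm, $n\ge512\lambda/\Delta_{\min}$, and $B\ge CKn\big(M+V_{\max}(n)/\Delta_{\min}\big)\ln T$.*

The spectrum enters through two matching estimates. The first, proved in Appendix B, shows that a duel attains precision $J$. The second shows that no adaptive pattern of visits obtains more information for the same cost.

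**Lemma 8.** *For a regular baseline and fixed gaps, with probability at least $1-T^{-2}$ the realized losses satisfy $V(n)\le C/J(n/2)$ for all dyadic $n\ge2$.*

**Lemma 9.** *Consider any algorithm in the environment of Theorem 1, and fix $i\ne i^*$. Let $r$ be the number of visits to $i$, let $m$ be the number of plays of $i$, and put $\kappa_i=\mathbb E[\lambda r+\Delta_im]$. Let $R$ be the regret, and let $R'$ be the regret when $x_i$ is changed to $-\Delta_i$. Then*
$$
R+R'\ge\frac{\Delta_iT}{4}\exp\left(-\frac{4\Delta_i^2J(\lambda/\Delta_i)}{\lambda}\,\kappa_i\right).
$$
*Moreover, $R\ge\sum_{i\ne i^*}\kappa_i$.*

*Proof.* The last claim holds because every visit starts with a switch.

Write $\Delta=\Delta_i$ and $u_t=\mathbf 1\{A_t=i\}$, extended by zero outside $[T]$. The covariance matrix $\Sigma$ of $(b_1,\ldots,b_T)$ is positive definite. Choose a lower triangular $F$ with $F\Sigma F^\top=I$, so that $F^\top F=\Sigma^{-1}$.

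Let $y$ be the vector of observations. Given the learner's random seed and $y_1,\ldots,y_{t-1}$, the actions through round $t$ are determined. In both environments, $(Fy)_t$ is then Gaussian with variance one. The two conditional means differ by $2\Delta(Fu)_t$. The chain rule gives
$$
\mathrm{KL}(\mathbb P,\mathbb P')=2\Delta^2\,\mathbb E\big[u^\top\Sigma^{-1}u\big]. \tag{6}
$$

We bound the quadratic form for each fixed $u$. Let $\hat u$ denote its Fourier transform. For $z=\Sigma^{-1}u$, Parseval's identity and the Cauchy–Schwarz inequality give
$$
(u^\top z)^2\le(z^\top\Sigma z)\,\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat u|^2}{S}.
$$
Since $z^\top\Sigma z=u^\top z$, it follows that $u^\top\Sigma^{-1}u\le\frac1{2\pi}\int|\hat u|^2/S$.

Let $\Omega_h=\{\pi/(2h)<|\omega|\le\pi/h\}$. On this band, $4\sin^2(h\omega/2)\ge2$. Each of the $2r$ endpoints of visits affects at most $h$ of the differences $u_{t+h}-u_t$. Therefore
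$$
\frac1{2\pi}\int_{\Omega_h}|\hat u|^2\le\frac12\sum_t(u_{t+h}-u_t)^2\le hr .
$$
Let $L$ be the largest dyadic number at most $\lambda/\Delta$. Use the last bound on the bands with dyadic $h<L$, and use $\frac1{2\pi}\int|\hat u|^2=m$ on $|\omega|\le\pi/L$. As $S$ is non-increasing,
$$
u^\top\Sigma^{-1}u\le\sum_{h<L}\frac{hr}{S(\pi/h)}+\frac{m}{S(\pi/L)}
\le J(L)\Big(r+\frac mL\Big)\le\frac{2J(\lambda/\Delta)}{\lambda}(\lambda r+\Delta m). \tag{7}
$$

Finally, $R\ge\frac{\Delta T}2\mathbb P(m>T/2)$ and $R'\ge\frac{\Delta T}2\mathbb P'(m\le T/2)$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Combining it with (6) and (7) proves the lemma. ∎

### Proof of Theorem 2

**The worst-case bound.** Each budget $B$ has at most $C\ln T$ runs. By Lemma 7, their total expected cost is at most $CB\ln T$, given that this budget is reached. The budgets double and satisfy $B\ln T\le G$, so Phase II costs at most $CG$. Base costs at most $G$, and Phase I costs at most $C\sqrt T\le CG$.

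**The refined bounds.** Fix $n$ as in (4) or (5), and let $B^*$ be the corresponding threshold in Lemma 7. We have $B^*\ge\max\{\lambda,6MKn\ln T\}$, so Run$(B,n)$ is listed for every budget $B\ge B^*$ of Phase II.

Regard Base as the procedure assigned to the first budget with $B\ln T>G$. It also costs at most $B\ln T$. Let $B_0$ be the first number $2^r\lambda$ that is at least $B^*$. Given that Phase I is abandoned, budget $2^rB_0$ is reached with probability at most $4^{-r}$. The expected cost after Phase I, given that it is abandoned, is therefore at most
$$
CB_0\ln T\Big(1+\sum_{r\ge0}2^r4^{-r}\Big)\le CB^*\ln T .
$$
Adding $C\sqrt T\le C(\lambda T/n+n)$ proves (4). Adding the second bound of Lemma 6 proves (5) for $T<T_0$. For $T\ge T_0$, the rounds after Phase I contribute at most $3T^{-3}\cdot2T^2$, which proves the remaining case. ∎

### Proof of Theorem 1

**The upper bound.** The probability that any loss lies outside $[-\ln T,\ln T]$ is at most $2Te^{-(\ln T-1/2)^2/2}\le CT^{-2}$. This event and the exceptional event of Lemma 8 contribute $O(1)$ to the regret. Outside them, we condition on the baseline and apply Theorem 2 with $\sigma=0$. The bound $CG$ gives robustness.

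For $1\le L\le L'$ we have
$$
J(L')\le5(L'/L)J(L). \tag{8}
$$
Indeed, let $h_0>L/2$ be the largest dyadic number at most $L$. Each term of $J(L')$ with $h>h_0$ is at most $h/S(\pi/h_0)\le(h/h_0)J(L)$, and these values of $h$ sum to at most $2L'$.

Since $n_k/2\ge2^k\lambda$, Lemma 8 and (8) with $L=2^k\lambda$ and $L'=6\lambda/\Delta$ give
$$
4^kV(n_k)\le\frac{C4^k}{J(2^k\lambda)}\le\frac{C2^k}{\Delta J(\lambda/\Delta)}
\qquad\text{for }2^k\le6/\Delta .
$$
Summing over $k$ shows that $\Psi(\Delta)\le C\Psi_S(\Delta)$ for all $\Delta\in(0,1]$. Now (5) gives the stated upper bound, and also consistency.

**The lower bound from consistency.** Fix $i\ne i^*$ and write $\Delta=\Delta_i$. We argue as in Lai and Robbins (1985). In Lemma 9, consistency gives $R+R'\le T^{o(1)}$. Hence
$$
\kappa_i\ge(1-o(1))\frac{\lambda\ln T}{4\Delta^2J(\lambda/\Delta)}. \tag{9}
$$

**The lower bound from robustness.** Set $t_0=\lceil T^{4/5}\rceil$ and $t_{k+1}=t_k+\lceil4\Delta t_k\rceil$. At least $(1-o(1))\ln T/(20\Delta)$ of the windows $I_k=(t_k,t_{k+1}]$ lie in $[T]$.

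For one such window, change $x_{t,i}$ to $-1/2$ on $I_k$ and to $0$ afterwards. The probability $q_k$ that arm $i$ is played in $I_k$ is unchanged, because the observations agree until its first play in that window.

In the modified array, the entries of arm $i$ sum to $\Delta t_k-|I_k|/2\le-|I_k|/4$. The only negative entries are those of arm $i$ in $I_k$, so the learner's expected sum is at least $-q_k|I_k|/2$. Its regret is therefore at least $|I_k|(1/4-q_k/2)$. Since $|I_k|\ge4\Delta T^{4/5}$, robustness forces $q_k\ge1/2-o(1)$, uniformly in $k$.

Return to the original environment. For large $T$, playing $i$ throughout a window costs at least $\lambda$. A visit that meets $w\ge1$ windows contains at least $w-2$ of them. Including its initial switch, it costs at least $\lambda\max\{1,w-1\}\ge\lambda w/2$. Thus
$$
\kappa_i\ge\frac\lambda2\sum_kq_k\ge(1-o(1))\frac{\lambda\ln T}{80\Delta}. \tag{10}
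$$
Combine (9) and (10) using $\max\{y/4,z/80\}\ge(y+z)/84$, and sum over $i$. ∎

## 7 Discussion

For regular Gaussian baselines, the spectrum above frequency $\Delta/\lambda$ determines the cost of an arm with gap $\Delta$, within universal constants. Knowing the spectrum in advance improves the asymptotic regret by at most a constant factor. The rates $1/\Delta$ and $1/\Delta^2$, and likewise $\sqrt T$ and $T^{2/3}$, are the endpoints of continuous families to which one algorithm adapts.

Several questions remain. We assumed a known horizon and $\lambda\ge1$. Smaller costs can be handled by running the algorithm with $\lambda=1$, but we do not obtain the optimal dependence as $\lambda\to0$. The threshold $T_0$ is polynomial but large, and below it (5) loses a logarithm and depends on the smallest gap. Finally, our characterization does not cover non-monotone spectra, where periodic patterns of switches could exploit a quiet frequency band.

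## A Proofs of the Lemmas on the Two Phases

### A.1 Proof of Lemma 6

We may assume $N\ge8$. We use Ville's inequality: a nonnegative supermartingale starting at one exceeds $e^\Lambda$ at some time with probability at most $e^{-\Lambda}$.

**The adversarial bound.** Eliminate lasts at most $N$ rounds. Each of its duels has length at least $2\lambda$ and makes at most three switches, so it costs $O(N)$.

Watch plays at most $N$ duels. Each adds at most $N+4\lambda\le3N$ to the cost of playing the leader. The initial switch and the final incomplete frame add $O(N)$. It remains to bound the cost of the leader on complete frames.

For $i\ne a$ define
$$
Z_i=\bar nN^2\sum_{\phi,\theta}\frac{W_i(\phi,\theta)}{\theta}\ge0 .
$$
Initially $Z_i\le N\cdot N^2\cdot N^2\cdot2N\le2\sqrt T$. Let $\delta$ be the average of $\mu_{\cdot,i}-\mu_{\cdot,a}$ over the next frame. Since the block for a duel is uniform, Lemma 5 gives
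$$
\mathbb E[Z_i^{\mathrm{new}}-Z_i\mid\text{past}]\le\bar nN^2p_iQ_i\delta=\bar n\delta. \tag{11}
$$
Sum over the frames that are played and use $Z_i\ge0$. This gives $\mathbb E\sum_t(\mu_{t,a}-\mu_{t,i})\le2\sqrt T$ over those frames, which proves the first claim.

For the rest of the proof, assume the constrained regime with a unique best arm.

**Validity of the tests.** In a test $(a,i)$, put $\delta=\Delta_i-\Delta_a$. For each $\phi$ and each $\theta\in\Theta\cup(-\Theta)$, Lemma 5 shows that
$$
\exp\Big(\sum_{j\le m}\big(\theta X_j(\phi)-\theta^2Y_j(\phi)\big)-m\theta\delta\Big)
$$
is a supermartingale. There are at most $N$ tests, with at most $2N^3$ such processes each. Except with probability $2N^4e^{-\Lambda}\le T^{-3}$, every test is therefore *valid*, meaning that $L_i\le\delta\le U_i$ throughout. The exceptional event contributes $O(1)$ to the expected cost.

Suppose that the tests through stage $k$ are valid, and let $a'$ be the new leader. A removed arm has $\Delta_i\ge L_i-U_{a'}\ge\varepsilon$, so $i^*$ is never removed. A surviving arm has
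$$
\Delta_i\le(L_i+\varepsilon)-(U_{i^*}-\varepsilon)\le L_i-U_{a'}+2\varepsilon\le3\varepsilon .
$$
Consequently, all arms active in stage $k$ have gap at most $6\cdot2^{-k}$. If Watch is reached, its leader is $i^*$ and
$$
2^{-k(i)}\le\Delta_i\le6\cdot2^{-k(i)}\qquad\text{for }i\ne i^*.
$$
Below we condition on the past at the start of a test, or of Watch, and assume that all earlier tests were valid.

**The cost of Eliminate.** In stage $k$, write $\varepsilon=2^{-k}$ and $V=V(n_k)$. Let $\phi^*$ attain (1). Let $\theta^*$ be the largest dyadic number at most $\varepsilon/\big(24(V+36\varepsilon)\big)$. We claim that the number $\tau$ of duels in a test satisfies
$$
\mathbb E\tau\le\frac{C\ln T}{\theta^*\varepsilon}\le C\big(2^k+4^kV\big)\ln T. \tag{12}
$$

If $\theta^*<1/N$, this follows from $\tau\le N$. Otherwise $\theta^*\in\Theta$. The test had not ended after $\tau-1$ duels, so
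$$
\varepsilon(\tau-1)\le2\theta^*\sum_{j\le\tau}Y_j(\phi^*)+\frac{2\Lambda}{\theta^*}.
$$
The duels occupy consecutive blocks, and $\delta^2\le36\varepsilon$. Lemma 5 and (1) give
$$
\mathbb E\sum_{j\le\tau}Y_j(\phi^*)\le6(V+36\varepsilon)\,\mathbb E\tau+C\ln T. \tag{13}
$$
Since $12\theta^*(V+36\varepsilon)\le\varepsilon/2$, rearranging proves (12).

Each duel costs at most $6\varepsilon n_k+3\lambda\le27\lambda$. The number of tests in a stage is at most the number of active suboptimal arms. Summing (12) over stages bounds the expected cost by $C\ln T\sum_{i\ne i^*}\Psi(\Delta_i)$.

**The cost of Watch.** Fix $i\ne i^*$, take $k=k(i)$, and keep the notation above. Now let $\tau$ count the duels of arm $i$ in Watch. We prove (12) again, and may assume $\theta^*\in\Theta$.

Let $\bar v_f$ be the average of $v_{\phi^*,\Delta}$ over the blocks of frame $f$, and let $p_f$ be the probability of selecting $i$ in that frame. By (1), the sum of $\bar v_f$ over any $m$ consecutive frames is at most $mV+200\ln T$.

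The probability $p_f$ changes only after a duel of $i$. It is therefore constant on each of at most $N+1$ stretches of frames, and it never exceeds $3/N^2$. On every path,
$$
\sum_fp_f\bar v_f\le V\sum_fp_f+\frac{3(N+1)}{N^2}\,200\ln T .
$$
As $\mathbb E\sum_fp_f=\mathbb E\tau$, Lemma 5 shows that (13) holds here too. At the end of Watch,
$$
\mathbb E\ln W_i(\phi^*,\theta^*)
=\theta^*\Delta_i\,\mathbb E\tau-(\theta^*)^2\,\mathbb E\sum_{j\le\tau}Y_j(\phi^*)
\ge\tfrac34\theta^*\varepsilon\,\mathbb E\tau-C\ln T .
$$
On the other hand, $W_i(\phi^*,\theta^*)\le Z_i$, and (11) gives $\mathbb EZ_i\le2\sqrt T+T$. By Jensen's inequality the left side is at most $\ln(3T)$. This proves (12).

Each duel costs at most $\Delta_in_k/2+4\lambda\le16\lambda$, and the only other cost is one initial switch. The second claim follows.

**The probability of abandonment.** We have $M^2\Lambda^2\le16\ln^4T$ and $T^{1/13}\ln^4T\le CT^{1/12}$. For any universal $C_0$, a suitable constant in $T_0$ therefore ensures
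$$
N\ge C_0\lambda KM^2\Lambda^2/\Delta_{\min}^3\qquad\text{for }T\ge T_0. \tag{14}
$$
Every executed stage has $\varepsilon\ge\Delta_{\min}/6$. Let $\theta_0$ be the largest dyadic number at most $\varepsilon/(48M^2\Lambda)$, and let $m_k=\lceil384M^2\Lambda^2/\varepsilon^2\rceil$. By (14), $\theta_0\in\Theta$.

After $m_k$ duels, a test would have
$$
U_i-L_i\le24\theta_0M^2+\frac{2\Lambda}{m_k\theta_0}\le\varepsilon .
$$
Eliminate thus needs at most $K\sum_kn_km_k\le C\lambda KM^2\Lambda^2/\Delta_{\min}^3\le N$ rounds, and it is not abandoned.

In Watch, fix $i\ne i^*$, $k=k(i)$ and any $\phi\in\Phi_{n_k}$. Each $X_j(\phi)$ lies in $[-2M,2M]$ and has conditional mean $\Delta_i\ge\varepsilon$. Apply Hoeffding's lemma with parameter $\varepsilon/(8M^2)$, followed by Ville's inequality. Except with probability $e^{-\Lambda}$,
$$
\sum_{j\le m}X_j(\phi)\ge\tfrac34\varepsilon m-\frac{8M^2\Lambda}{\varepsilon}\qquad\text{for all }m.
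$$
Since $\theta_0Y_j\le\varepsilon/4$, after $m$ duels we then have
$$
\ln Q_i\ge\ln W_i(\phi,\theta_0)\ge\tfrac12\theta_0\varepsilon m-\tfrac16 .
$$
Hence $Q_i>1/3$ throughout, and $Q_i\ge e^\Lambda$ once $m\ge m_k$.

The probability that some arm is ever selected while its $Q_i\ge e^\Lambda$ is at most $TKe^{-\Lambda}/N^2\le T^{-3}$. Outside these exceptional events, Watch plays at most $\sum_{i\ne i^*}m_{k(i)}<N$ duels, by (14). The total exceptional probability is at most $T^{-3}+Ke^{-\Lambda}+T^{-3}\le3T^{-3}$. ∎

### A.2 Proof of Lemma 7

**The cost of a run.** Let $\bar\mu_f$ be the vector of average means in block $f$. The expected loss in that block is $n\langle p_f,\bar\mu_f\rangle$. By Lemma 5,
$$
\mathbb E[\hat c_{f,i}\mid\text{past}]
=c_{f,i}+\sum_ap_{f,a}\big(\bar\mu_{f,i}-\bar\mu_{f,a}-c_{f,i}+c_{f,a}\big)
=\bar\mu_{f,i}+\langle p_f,c_f-\bar\mu_f\rangle .
$$
Thus $\hat c_f$ is unbiased up to a term common to all arms.

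For a positive probability vector $u$, the optimality conditions of the two minimizations give
$$
\eta\langle q_{f+1}-u,\hat c_f\rangle\le D(u,q_f)-D(u,q_{f+1})-D(q_{f+1},q_f),
$$
$$
\eta\langle p_f-q_{f+1},c_f\rangle\le D(q_{f+1},q_f)-D(q_{f+1},p_f).
$$
Let $i$ be the second arm drawn in block $f$, and let $\zeta=q_{f+1,i}/p_{f,i}$. We have $|r_f|\le3M$ and $\eta\le1/(6M)$, so $|\eta r_f|\le1/2$. Maximizing over $\zeta>0$,
$$
\eta\langle p_f-q_{f+1},\hat c_f-c_f\rangle-D(q_{f+1},p_f)
\le\eta r_f(1-\zeta)-(\zeta-1-\ln\zeta)
\le\eta r_f-\ln(1+\eta r_f)\le\eta^2r_f^2 .
$$
Adding the three inequalities and summing over blocks yields
$$
\sum_f\langle p_f-u,\hat c_f\rangle\le\frac{D(u,q_1)}{\eta}+\eta\sum_fr_f^2 .
$$

Take $u=(1-1/T)\mathbf e_j+q_1/T$, so that $D(u,q_1)\le K\ln T$. The stopping rule gives $\eta n\sum_fr_f^2\le B+9\eta nM^2\le2B$. Replacing $u$ by $\mathbf e_j$ costs at most one, and an incomplete block costs at most $n$.

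Whether a block is played is determined by the past, so we may take expectations term by term. The expected cost without switches is at most $B+2B+1+n\le4B$. The switching cost is at most $B+3\lambda\le4B$.

**The residuals.** We use the analysis of gradient descent for square loss from Cesa-Bianchi et al. (1996). Fix $(w^*,c^*)\in\mathcal D$. Let $r_f^*=\langle(w^*,c^*),z_f\rangle$ and $\psi_f=\|(w_f,c_f)-(w^*,c^*)\|_2^2$. Since $\|z_f\|_2^2\le\rho$,
$$
\rho(\psi_{f+1}-\psi_f)\le-2r_f(r_f-r_f^*)+r_f^2\le-\tfrac12r_f^2+2(r_f^*)^2 .
$$
Also $\psi_1\le K+2$, and $d\le\log_2T$ if any block is played. Therefore
$$
\sum_fr_f^2\le4\sum_f(r_f^*)^2+CM^2K\ln T .
$$
By Markov's inequality,
$$
\mathbb P\Big(\eta n\sum_fr_f^2>B\Big)\le\frac{CKn^2\ln T}{B^2}\Big(\mathbb E\sum_f(r_f^*)^2+M^2K\ln T\Big). \tag{15}
$$

**Case 1.** The switching cost over complete blocks is at most $3\lambda T/n\le B$. Choose $(w^*,c^*)$ attaining (1). By Lemma 5, $\mathbb E\sum_f(r_f^*)^2\le TV(n)/n+200\ln T$. The assumed bound on $B$ makes (15) at most $1/4$.

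**Case 2.** Let $\tau$ count the blocks with $(a,i)\ne(i^*,i^*)$. Excluding switches, each such block costs at least $n\Delta_{\min}/2$, and no round has negative cost. The bound $4B$ above gives
$$
\mathbb E\tau\le\frac{8B}{n\Delta_{\min}}.
$$
There are at most $1+4\tau$ switches in complete blocks. Their cost exceeds $B$ with probability at most $\lambda/B+32\lambda/(n\Delta_{\min})\le1/8$.

Choose $(w^*,c^*)$ attaining $V_{\max}(n)$. Since $r_f^*=0$ when $a=i$, Lemma 5 gives $\mathbb E\sum_f(r_f^*)^2\le V_{\max}(n)\,\mathbb E\tau$. The assumed bound on $B$ makes (15) at most $1/8$. ∎

## B Proof of Lemma 8

Fix $n=2^d\le T$. For larger $n$, condition (1) is empty and $V(n)=0$. Write $b$ for the baseline on one block, and let $\omega_k=2\pi k/n$ for $-n/2<k\le n/2$. Every filter has zero sum, so Parseval's identity on $\mathbb Z_n$ gives
$$
\mathcal E_\phi(b)=\frac1{n^2}\sum_{k\ne0}|\hat\phi(\omega_k)|^2\,|\hat b(\omega_k)|^2. \tag{16}
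$$

**The baseline.** For $k\ne0$,
$$
\mathbb E|\hat b(\omega_k)|^2=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\frac{\sin^2(n\omega/2)}{\sin^2((\omega-\omega_k)/2)}\,d\omega .
$$
With $S$ replaced by one, the right side equals $n$. On $|\omega|\ge|\omega_k|/2$, regularity gives $S(\omega)\le4S(\omega_k)$. This region contributes at most $4nS(\omega_k)$.

On the remaining region, $S(\omega)\le S(\omega_k)\omega_k^2/\omega^2$ and $|\sin((\omega-\omega_k)/2)|\ge|\omega_k|/5$. Its contribution is at most
$$
\frac{25S(\omega_k)}{2\pi}\int_{\mathbb R}\frac{\sin^2(n\omega/2)}{\omega^2}\,d\omega=\frac{25}4nS(\omega_k).
$$
Thus $\mathbb E|\hat b(\omega_k)|^2\le11nS(\omega_k)$.

**The filter.** Put $z_h=h|\omega|/\pi$ and $g(z)=\min\{z,1/z\}$. For $0<|\omega|\le\pi$,
$$
|\hat\phi_h(\omega)|=\frac{2\sin^2(h\omega/2)}{h|\sin(\omega/2)|}\le5g(z_h).
$$
The scales are dyadic, so $\sum_hg(z_h)^{1/2}\le7$. By the Cauchy–Schwarz inequality,
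$$
|\hat\phi(\omega)|^2\le175\sum_hw_h^2\,g(z_h)^{3/2}.
$$
Regularity gives $S(\omega)\le S(\pi/h)\max\{1,z_h^{-2}\}$, and hence
$$
g(z_h)^{3/2}S(\omega)\le S(\pi/h)\min\{z_h^{-1/2},z_h^{-3/2}\}.
$$
The function $\min\{z^{-1/2},z^{-3/2}\}$ is decreasing and has integral $4$ on $(0,\infty)$. Its sum over the points $z=2h|k|/n$ with $k\ne0$ is at most $4n/h$. Substituting into (16),
$$
\mathbb E\,\mathcal E_\phi(b)\le C\sum_hw_h^2\,\frac{S(\pi/h)}{h}.
$$

Let $w_h^*=h/\big(S(\pi/h)J(n/2)\big)$. These $d$ weights sum to one, so the integers $\lfloor2dw_h^*\rfloor$ sum to at least $d$. Decrease them, keeping them nonnegative, until their sum is $d$, and then divide by $d$. This gives $\phi\in\Phi_n$ with $w_h\le2w_h^*$, and
$$
\mathbb E\,\mathcal E_\phi(b)\le C/J(n/2). \tag{17}
$$

**Concentration.** Take $m$ consecutive blocks $b^{(1)},\ldots,b^{(m)}$. The sum of their energies is $\|Z\|_2^2$, where $Z$ is the centered Gaussian vector with entries $Z_{f,s}=n^{-1/2}(\phi\star b^{(f)})(s)$.

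The signed measure $\phi\otimes\phi$ has total mass zero and total variation four. Thus $|\mathrm{Cov}(Z_{f,s},Z_{f',s'})|$ is at most $2/n$ times the oscillation of $\gamma$ over the lags between the two blocks.

The covariance $\gamma$ is non-increasing and tends to zero, so it lies in $[0,1]$. The oscillation is at most one when $f=f'$. It is at most $\gamma((j-1)n)-\gamma((j+1)n)$ when $|f-f'|=j\ge1$, and these differences sum to at most two. Every absolute row sum of the covariance matrix of $Z$ is therefore at most $2(1+2\cdot2)=10$.

The eigenvalues $\chi_l$ of this matrix thus lie in $[0,10]$, which gives
$$
\mathbb Ee^{\|Z\|_2^2/40}=\prod_l(1-\chi_l/20)^{-1/2}\le e^{\mathbb E\|Z\|_2^2/20}.
$$
By Markov's inequality,
$$
\mathbb P\big(\|Z\|_2^2>2m\,\mathbb E\mathcal E_\phi(b)+200\ln T\big)\le T^{-5}.
$$
Take a union bound over the at most $T^3$ choices of $n$, $m$ and starting round. The lemma follows from (1), (2) and (17). ∎

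## C Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* Use $\phi=\phi_{n/2}$ and $\sigma^2=1/4$ in (2). Then $\sigma^2\|\phi\|_2^2=1/n$. The energy of a constant baseline is zero, and that of any baseline in $[0,1]$ is at most one. Hence $V(n)\le V_{\max}(n)\le1/n$ in the i.i.d. regime, and $V(n)\le V_{\max}(n)\le2$ in the constrained regime. In both cases $\Psi(\Delta)\le C\lambda/\Delta^p$. Apply (5) with the least admissible $n$. ∎

*Proof of Theorem 4.*

**The upper bound.** In a duel, each arm is played on at most two intervals, each of length at most $n/2$. For a sequence in $\mathcal C_H$,
$$
\big|X^s_{a,i}(\phi_{n/2})-c_i+c_a\big|\le4(n/2)^{H-1},
$$
so $V(n)\le Cn^{2H-2}$. Let $n$ be the least dyadic number greater than $(T/K)^{1/(2H+1)}$. Then $2\le n\le T$. Both $\sqrt{KnTV(n)}$ and $Kn$ are at most $CT/n$, and the claim follows from (4).

**The lower bound.** In this part, constants may depend on $H$. Let $\beta=2-2H$ and $s^2=c_0/\ln T$, where $c_0>0$ is small. Take the regular baseline with covariance $s^2(1+|k|)^{-\beta}$. By (3), $J(L)\asymp L^\beta/s^2$. Set
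$$
\varepsilon=(Ks^2/T)^{1/(2H+1)},
$$
which is at most $1/4$ for small $c_0$.

Consider the losses $1/2+b_t+x_i$, where $x_1=0$ and $x_i=\varepsilon$ for $i\ne1$. We extend the algorithm to real observations by clipping them to $[0,1]$. The known constant $1/2$ does not affect Lemma 9.

Suppose that the regret is at most $(K-1)/\big(4\varepsilon^2J(1/\varepsilon)\big)$. Then some $i\ne1$ has $4\varepsilon^2J(1/\varepsilon)\kappa_i\le1$, and Lemma 9 gives $R+R'\ge\varepsilon T/(4e)$. In every case, therefore, some $x\in[-\varepsilon,\varepsilon]^K$ has expected regret at least a constant times
$$
\min\big\{\varepsilon T,\ Ks^2\varepsilon^{-2H}\big\}=\varepsilon T .
$$

It remains to find a realization in $\mathcal C_H$. For every interval $I$,
$$
\mathrm{Var}\Big(\sum_{t\in I}b_t\Big)\le\frac{2s^2|I|^{2H}}{1-\beta}.
$$
By Gaussian tail bounds, there is $c'>0$ such that, except with probability $4T^2e^{-c'/s^2}$, we have $|b_t|\le1/4$ for all $t$ and $|\sum_{t\in I}b_t|\le|I|^H$ for all $I$. On this event the sequence lies in $\mathcal C_H$, with $c_i=1/2+x_i$.

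The complementary event contributes at most $8T^{3-c'/c_0}$ to the expected regret. Since $\varepsilon T\ge s^2=c_0/\ln T$, a sufficiently small $c_0$ makes this less than half of the lower bound, for all $T\ge3$. Some sequence in $\mathcal C_H$ therefore has regret at least a constant times
$$
\varepsilon T=(c_0K/\ln T)^{\frac1{2H+1}}\,T^{\frac{2H}{2H+1}} . \qquad∎
$$
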